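# Content Provider Dynamics Can Visit a Quarter of All Strategy Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Porat, Rosenberg and Tennenholtz (NeurIPS 2020) study $P$ content providers who choose among $T$ topics under a recommender that displays the best content. Assuming that conversion is monotone in quality, they show that every better-response dynamic converges, and that some are exponentially long. We determine how far their lower bound can be raised. For $T\ge3$, the worst-case number of steps equals the number of matchings in $K_{P,T}$, up to a factor subexponential in $\min\{P,T\}$. For $P=T=n$ it is therefore $n!\,e^{o(n)}$, whereas the earlier construction has fewer than $4^n$ steps. When $T/P^2\to\infty$, we construct a single improvement path that visits at least a $\frac14-o(1)$ fraction of all $T^P$ strategy profiles. The scale $T\approx P^2$ is the threshold for this behavior.

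## 1 Introduction

A recommendation system (RS) decides which creators receive an audience, and creators react by changing what they produce. Ben-Porat et al. [6] model this as a game in which authors pick topics and the readers of each topic go to its best author. They prove that selfish improvements always lead to an equilibrium. They also exhibit exponentially long improvement paths, which motivate their call for coordination by the RS.

Their analysis leaves the convergence rate, defined as the worst-case length of an improvement path, largely undetermined. Convergence implies only that no profile is visited twice, which gives an upper bound of $T^P$ steps. Their path is shorter than this by a factor of about $P!$ when topics are plentiful. Since the game is highly structured, one might expect the trivial upper bound to be the loose one. We show that in this regime it is asymptotically tight within a factor of four.

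**Our contribution** Let $L(P,T)$ be the convergence rate over games that satisfy the quality-conversion assumption of [6]. Let $M(P,T)$ be the number of matchings, of all sizes, in $K_{P,T}$. For $T\ge3$ and $m=\min\{P,T\}$, we prove
$$M(P,T)\,e^{-O(m^{2/3}\log^2(m+1))}\ \le\ L(P,T)\ <\ M(P,T).$$
We also prove $L(P,T)\ge(\frac14-O(P/\sqrt T))\,T^P$. Both lower bounds hold with uniform demand and with conversion equal to quality. The table compares these results with the path of [6].¹

| Regime | Path of [6] | $L(P,T)$ |
|---|---|---|
| $P$ fixed, $T\to\infty$ | $(1+o(1))\,T^P/P!$ | between $(\frac14-o(1))\,T^P$ and $T^P$ |
| $P=T=n$ | less than $4^n$ | $n!\,e^{\pm O(n^{2/3}\log^2 n)}$ |
| $T\ge3$ fixed, $P\to\infty$ | $\Theta(P^{T-1})$ | $\Theta(P^T)$ |

¹ Solving the recurrence in [6, Section C.4] gives exactly $\binom{P+T-1}{P}+\binom{P+T-2}{P-1}-2$ steps. We compare with this number, which is larger than the bound stated in that paper's Theorem 2 in these regimes.

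**Related work** The model originates with Ben Basat et al. [4], and convergence was established in [5, 6]. The closest result to ours is Theorem 2 of [6], the best earlier lower bound we know of. We borrow three devices from its proof: recursion, a topic on which all authors tie, and snake-shaped orders.

Ackermann et al. [2] give lexicographic potentials for singleton congestion games with priorities and for correlated markets with ties, and Takazawa [10] extends them. The potential in our upper bound adapts theirs. What we add is a count of its values. Without priorities, singleton congestion games converge in polynomially many steps [8].

Our constructions pass through correlated matching markets, also known as markets with globally ranked pairs [1]. Mathieu [9] studies their convergence speed. Random dynamics in these markets converge in expected polynomial time [3], although locality constraints can make them exponentially slow [7]. We are not aware of an earlier factorial lower bound for the longest improvement path in a correlated market.

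## 2 Model

We follow [6]. There are $P$ authors and $T$ topics, a demand distribution $\mathcal D$ over topics, and quality and conversion matrices $\mathcal Q,\mathcal C\in[0,1]^{P\times T}$. A profile $\boldsymbol a$ assigns a topic $a_j$ to each author $j$.

For a selected topic $k$, let $B_k(\boldsymbol a)$ be the highest quality among the authors who select $k$, and let $H_k(\boldsymbol a)$ be the set of those among them who attain it. If $a_j=k$, the utility of author $j$ is
$$\mathcal U_j(\boldsymbol a)=\begin{cases}\mathcal D(k)\,\mathcal C_{j,k}/|H_k(\boldsymbol a)| & j\in H_k(\boldsymbol a),\\ 0&\text{otherwise.}\end{cases}$$

**Assumption 1** ([6]). *For all $j,j',k$, if $\mathcal Q_{j,k}\ge\mathcal Q_{j',k}$ then $\mathcal C_{j,k}\ge\mathcal C_{j',k}$.*

**Convergence Rate** A *better-response dynamic* (BRD) is a sequence of profiles in which each step changes the topic of one author and strictly raises her utility. The initial profile, the movers and their improvements are arbitrary. We write $L(P,T)$ for the largest number of steps in a BRD, over all games with $P$ authors and $T$ topics that satisfy Assumption 1.

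With $(n)_s=n(n-1)\cdots(n-s+1)$, define
$$M(P,T)\stackrel{\text{def}}{=}\sum_{s=0}^{P}\binom Ps(T)_s,\qquad \eta(m)\stackrel{\text{def}}{=}m^{2/3}\ln^2(m+1).$$
Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed.

**Markets** An $m\times n$ *market* is a strict total order $\prec$ on the edges of $K_{m,n}$. We call the two sides *rows* and *columns*, and we say that $f$ is *heavier* than $e$ if $e\prec f$. Two edges *meet* if they share an endpoint.

A *step* from a matching $F$ inserts an edge $e\notin F$ that is heavier than every edge of $F$ it meets, and deletes those edges. Each step raises $\sum_{e\in F}2^{\operatorname{rank}(e)}$, so no matching repeats. Let $\Lambda(m,n)$ be the largest number of steps in a sequence that starts at the empty matching, over all $m\times n$ markets. By symmetry, $\Lambda(m,n)=\Lambda(n,m)$.

**Example** Let $(1,1)\prec(2,1)\prec(2,2)\prec(1,2)$. Insert $(2,2)$ and then $(1,1)$. Inserting $(1,2)$ now deletes both edges, so row 2 can start over from its lightest edge $(2,1)$. Our paths are long because they repeatedly arrange such double deletions.

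## 3 Upper Bound - Counting Matchings

Profiles can vastly outnumber matchings. For fixed $T$ there are $T^P$ of the former and only $O(P^T)$ of the latter. Our first result says that the number of matchings bounds the dynamics, even when ties allow many authors to share a topic.

**Theorem 1.** *For all $P,T\ge1$, we have $L(P,T)\le M(P,T)-2$.*

The proof, in Section A, shows that a BRD never repeats the list of pairs $(B_k,|H_k|)$. It then counts these lists using the following lemma.

Given finite sets $(A_k)_{k\in K}$, call a vector $(h_k)_{k\in K}$ of positive integers *feasible* if there are pairwise disjoint sets $H_k\subseteq A_k$ with $|H_k|=h_k$. A *system of distinct representatives* (SDR) is an injective choice of one element from each $A_k$.

**Lemma 1.** *The number of feasible vectors is at most the number of SDRs.*

## 4 Lower Bounds - Long Improvement Paths

### 4.1 From Markets to Games

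Except in Proposition 1, our games have uniform demand and $\mathcal C=\mathcal Q$, so Assumption 1 holds. We give qualities as positive integers, to be divided by their maximum. Two kinds of moves are then improvements:

- **(M1)** An author who is strictly beaten on her topic moves to a topic where nobody present is strictly better than she is. Her utility rises from zero to a positive number.
- **(M2)** An author moves to a topic where her quality exceeds both her current quality and the quality of everybody present.

**Lemma 2.** *For $T\ge2$, we have $L(P,T)\ge\Lambda(P,T-1)$.*

*Proof.* Rows become authors and columns become topics, with $\mathcal Q_{j,k}=1+\operatorname{rank}(j,k)$ and ranks starting at 1. Add a topic 0 on which everybody has quality 1. Represent a matching by placing its unmatched authors on topic 0. To insert $(j,k)$, author $j$ moves to $k$ by (M2). The previous occupant of $k$, if any, then moves to topic 0 by (M1). □

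### 4.2 A Quarter of All Profiles

**Theorem 2.** *There is an absolute constant $c$ such that, for all $P\ge1$ and $T\ge2$,*
$$L(P,T)\ge\Big(\frac14-\frac{cP}{\sqrt T}\Big)T^P.$$

**Proof sketch of Theorem 2.** Order the edges column by column along a snake, and let one edge of the matching travel along it. At each stop, the unmatched rows perform a recursive run on the earlier columns. The run ends at a single edge, which the traveler's next step deletes.

This fails at the last row of each column, because the next edge is the lightest in its own column and cannot delete anything there. With $s$ rows available, a $1/s$ fraction of the stops is lost. Over all levels of the recursion, the loss is a factor of about $P$.

We repair it by reserving one *helper* row. On the first half of the columns, the helper supplies the missing lighter edge. On the second half, its edges are the lightest in the market, and it serves as the innermost loop. Each role is available on only half of the columns and costs a factor of two, whatever the value of $P$. The full proof is in Section B. □

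Together with Theorem 1, this locates a threshold at $T\approx P^2$.

**Corollary 1.** *Consider a sequence of pairs $(P,T)$ with $T\ge2$. If $T/P^2\to\infty$, then $\liminf L(P,T)/T^P\ge\frac14$. If $T/P^2\to0$, then $L(P,T)/T^P\to0$.*

Without the helper, the construction also applies to authors who care only about exposure.

**Proposition 1.** *For all $P\ge1$ and $T\ge2$, some game with $\mathcal C\equiv1$ has a BRD with at least $(1-O(P^2/T))\,T^P/P$ steps.*

### 4.3 Arbitrary Numbers of Authors and Topics

We now show that Theorem 1 is nearly tight for every ratio between $P$ and $T$.

**Theorem 3.** *For all $P\ge1$ and $T\ge3$, we have $L(P,T)\ge M(P,T)\,e^{-O(\eta(\min\{P,T\}))}$.*

There are two obstacles. The first is that the analysis of Theorem 2 needs the occupied columns to be far apart, which is impossible when $P\approx T$. We replace the snake by an order made of small square blocks, joined through a few reserved rows and columns.

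**Lemma 3.** *For all $m,n\ge1$, we have $\Lambda(m,n)\ge M(m,n)\,e^{-O(\eta(\min\{m,n\}))}$.*

The second is that Lemma 2 spends a topic on storing unmatched authors, which costs a factor of about $P$ when $P\gg T$. We avoid this with three topics that store the unmatched authors and also perform a repeatable run of cubic length.

**Lemma 4.** *Let $N\ge1$ be odd and let $P\ge3N$. Then $L(P,3)\ge N^3/2$, and for $T\ge4$,*
$$L(P,T)\ge\frac{N^3}{2}\cdot\frac{\Lambda(P-3N+1,\,T-3)}{T-3}.$$

Section C proves both lemmas and derives Theorem 3.

## 5 Discussion

When $T\gg P^2$, no general upper bound on the convergence rate can improve on counting profiles by more than a factor of $4+o(1)$. Yet an equilibrium of the same games can be computed in polynomial time [6]. The worst-case gap between coordinated and uncoordinated play is thus essentially as large as the number of profiles allows.

Our bounds concern adversarially chosen better responses, as does the lower bound of [6]. They make no claim about random dynamics or best responses. We leave open the right constant between $\frac14$ and $1$ in Theorem 2, the order of $\ln(L(n,n)/n!)$, and the case $T=2$, which Theorem 3 does not cover.

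## A Proof of Theorem 1

**Proof of Lemma 1.** We induct on $|\bigcup_kA_k|$. If the union is empty, both counts are 1 when $K=\emptyset$ and 0 otherwise.

Otherwise, fix an element $j$ of the union. By induction, the vectors that remain feasible after deleting $j$ number at most the SDRs that avoid $j$.

For every other feasible vector $h$, fix a realization and let $k$ be the index with $j\in H_k$. The vector $h_{-k}$ is feasible for the family obtained by deleting the index $k$ and the element $j$.

Moreover, $h_k-1$ is the largest size of a subset of $A_k\setminus\{j\}$ that is disjoint from some realization of $h_{-k}$ avoiding $j$. Indeed, $H_k\setminus\{j\}$ attains this size, and a larger subset would make $h$ feasible without $j$. Hence $(k,h_{-k})$ determines $h$.

By induction, the number of possible vectors $h_{-k}$ is at most the number of SDRs in which $j$ represents $A_k$. Summing over $k$ completes the proof. □

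**Proof of Theorem 1.** By Assumption 1, $\mathcal C_{j,k}=c_k(\mathcal Q_{j,k})$ for a nondecreasing function $c_k$ on the qualities that occur on topic $k$. A *slot* is a triple $(k,q,i)$, where $q$ is such a quality and $1\le i\le P$. Its *value* is $\mathcal D(k)c_k(q)/i$. Rank the slots by increasing value, breaking ties by increasing $q$ and then arbitrarily.

The *active* slots of a profile are the triples $(k,B_k,i)$ with $k$ selected and $i\le|H_k|$. Let $\Phi$ be the sum of $2^{\operatorname{rank}}$ over the active slots.

Suppose that author $j$ improves by moving from $k$ to $k'$, turning $\boldsymbol a$ into $\boldsymbol a'$. Her new utility is positive, so $j\in H_{k'}(\boldsymbol a')$. The slot $\sigma=(k',\mathcal Q_{j,k'},|H_{k'}(\boldsymbol a')|)$ becomes active, and its value is her new utility. Slots can become inactive in only two ways.

1. If $j\in H_k(\boldsymbol a)$, the slot $(k,B_k(\boldsymbol a),|H_k(\boldsymbol a)|)$ is lost. Its value is her old utility, so it ranks below $\sigma$.
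2. If $j$ strictly beats the previous authors on $k'$, their slots are lost. In this case $\sigma=(k',\mathcal Q_{j,k'},1)$. The lost slots have no larger value and strictly smaller quality, so they too rank below $\sigma$.

Hence $\Phi$ strictly increases. It depends only on the *signature* of the profile, which consists of the nonempty set $K$ of selected topics and the pairs $(B_k,|H_k|)_{k\in K}$. So no signature repeats along a BRD.

Fix $K$ and $(B_k)_{k\in K}$, and put $A_k=\{j:\mathcal Q_{j,k}=B_k\}$. By Lemma 1, the signatures with these data number at most the SDRs of $(A_k)_{k\in K}$. Every nonempty matching of $K_{P,T}$ is an SDR for exactly one choice of the data. Thus a BRD has at most $M(P,T)-1$ profiles, and so at most $M(P,T)-2$ steps. □

## B Proof of Theorem 2

By Lemma 2, it suffices to prove the following statement about markets.

**Lemma 5.** *For $m,n\ge1$ and $T=n+1$, we have $\Lambda(m,n)\ge(\frac14-O(m/\sqrt T))\,T^m$.*

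Since $\Lambda(1,n)=n$, assume $m\ge2$. We may also assume that $m/\sqrt T$ is below a small absolute constant, since the claim is otherwise vacuous.

### B.1 Market Construction

Let $p=m-1$ and $h=\lfloor T/2\rfloor$. Rows $1,\dots,p$ are *ordinary*, and row 0 is the *helper*. Columns $1,\dots,h$ are *early*, and columns $h+1,\dots,n$ are *late*. With $\tau=T/m$, the *relays* are the early columns of the form $r_i=\lceil(i\tau)^{2/3}\rceil$ for $i\ge1$. Our assumption gives $r_1\ge4$.

The helper's edges to late columns are the lightest edges, in increasing order of column. All other edges are ordered first by column. Within column $k$:

- The ordinary rows appear in increasing order if $k$ is odd, and in decreasing order if $k$ is even.
- If $k$ is early, the helper comes last when $k$ is a relay, and first otherwise.

For any set $S$ of ordinary rows, the last row of $S$ in one column is the first row of $S$ in the next. Hence consecutive edges of $S\times[k]$ meet.

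### B.2 Recursive Path

The path is generated by the call $\texttt{Sweep}([p],n,1)$ from the empty matching.

**Algorithm 1:** $\texttt{Sweep}(S,k,j)$

```
 1  for each (i,t) in S × [k] with (i,t) ⪯ (j,k), in increasing order:
 2      insert (i,t)
 3      if t = k: continue
 4      if i is not the last row of S in column t:
 5          let i' be the next row of S in column t
 6          if t ≥ 2: Sweep(S \ {i}, t−1, i')
 7      else if t+1 is early and is not a relay:
 8          if S = {i}:
 9              insert (0,u) for each unmatched late u, in increasing order
10              insert (0,t+1)
11          else if some relay is smaller than t:
12              let r be the largest such relay, and pick i' in S \ {i}
13              Sweep(S \ {i}, r, i')
14              insert (0,r), then insert (0,t+1)
```

**Proposition 2.** *Let $j\in S$, and suppose that the current matching $F$ leaves the rows $S\cup\{0\}$ and the columns $[k]$ unmatched. Then every insertion of $\texttt{Sweep}(S,k,j)$ is a valid step, and the call ends at $F\cup\{(j,k)\}$.*

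*Proof.* We induct on $|S|$ and show that the matching just after Line 2 is always $F\cup\{(i,t)\}$. This is clear for the first edge of the loop. The next edge of the loop meets $(i,t)$ and is heavier. So it suffices to check that Lines 3–14 are valid and leave at most one extra edge, which meets the next edge and is lighter than it.

In Line 6 the hypothesis holds for the recursive call. The call leaves the extra edge $(i',t-1)$, and the next edge is $(i',t)$.

In Lines 9–10 the helper moves through increasingly heavy edges to unmatched columns, and ends at $(0,t+1)$.

In Line 13 the hypothesis again holds, and the call leaves $(i',r)$. Since $r$ is a relay, $(0,r)$ is heavier and replaces it. The still heavier edge $(0,t+1)$, whose column is unmatched, then replaces $(0,r)$.

In the last two cases the next edge is $(i,t+1)$. It is heavier than $(0,t+1)$ because $t+1$ is not a relay. □

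### B.3 Path Length

Consider a map $t:\{0,\dots,p\}\to[T]$ whose values on the ordinary rows are distinct. Sort those values as $t_1<\dots<t_p$, and let $i_s$ be the row with value $t_s$. Put $S_s=\{i_1,\dots,i_s\}$.

Call $s$ *critical* if $i_s$ is the last row of $S_s$ in the order given by the parity of $t_s$. In particular, $s=1$ is always critical. Call the map *good* if:

- **(a)** All $m$ values are less than $n$, and any two differ by at least 2.
- **(b)** A relay lies strictly between any two distinct ordinary values that are less than $h$.
- **(c)** There is no critical $s$ for which $t_s+1$ is a relay.
- **(d)** Every critical $s$ has $t_s<h$, and $t(0)>h$.

**Proposition 3.** *For every good map, the path visits the matching $\{(i,t(i)):0\le i\le p\}$.*

*Proof.* We show by downward induction on $s$ that some call $\texttt{Sweep}(S_s,k,\cdot)$ with $k>t_s$ starts from the matching $\{(i_u,t_u):u>s\}$. For $s=p$, the initial call qualifies by (a).

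Such a call inserts $(i_s,t_s)$. Suppose $s\ge2$. If $s$ is not critical, Line 6 makes a call on $S_{s-1}$ with column bound $t_s-1$, which exceeds $t_{s-1}$ by (a). If $s$ is critical, the test in Line 7 succeeds by (c) and (d). By (b), Line 13 then makes a call on $S_{s-1}$ with column bound $r>t_{s-1}$.

For $s=1$, conditions (c) and (d) lead to Line 9. There the helper visits the unmatched late column $t(0)$. □

**Proof of Lemma 5.** Choose the $m$ values independently and uniformly from $[T]$. By Proposition 3, it suffices to show that the map is good with probability at least $\frac14-O(m/\sqrt T)$.

*Condition (a).* By a union bound, it fails with probability $O(m^2/T)$.

*Condition (d).* Condition on the set of ordinary values, assumed distinct, and reveal $i_p,i_{p-1},\dots$ in turn. Each $i_s$ is uniform in $S_s$. So the events that $s$ is critical are independent, with probabilities $1/s$. If $X$ ordinary values are less than $h$, the first part of (d) has conditional probability
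$$\prod_{s=X+1}^p\Big(1-\frac1s\Big)=\frac Xp.$$
Unconditionally, $\mathbb E[X/p]=(h-1)/T$, and the ordinary values fail to be distinct with probability at most $p^2/T$. The event $t(0)>h$ is independent of them and has probability at least $\frac12$. Hence the ordinary values are distinct and (d) holds with probability at least $\frac14-O(m^2/T)$.

*Condition (c).* Fix a relay $r$. Given that a particular ordinary row has value $r-1$, the number $Y$ of smaller ordinary values is $\mathrm{Bin}(p-1,x)$ with $x=(r-2)/T$. We have
$$\mathbb E\Big[\frac1{1+Y}\Big]=\frac{1-(1-x)^p}{px}\le\frac1{px}.$$
So the probability that the ordinary values are distinct and $r$ violates (c) is at most $\frac pT\cdot\frac1{px}=\frac1{r-2}\le\frac2r$. Every relay $r_i$ has index $i\le\nu\stackrel{\text{def}}{=}T^{3/2}/\tau=m\sqrt T$. The sum over all relays is therefore at most
$$2\tau^{-2/3}\sum_{i\le\nu}i^{-2/3}\le6\tau^{-2/3}\nu^{1/3}=\frac{6m}{\sqrt T}.$$

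*Condition (b).* Cut $[h]$ at the relays into at most $\nu+1$ intervals $I_1,I_2,\dots$, where adjacent intervals share their endpoint. If (b) fails, two ordinary values lie in one interval. Since $i^{2/3}-(i-1)^{2/3}\le i^{-1/3}$, we have $|I_i|\le\tau^{2/3}i^{-1/3}+2$. Using $m^2\le T$, the failure probability is at most
$$\frac{m^2}{T^2}\sum_i|I_i|^2=\frac{m^2}{T^2}\cdot O\big(\tau^{4/3}\nu^{1/3}+\nu\big)=O\Big(\frac m{\sqrt T}\Big).$$

Subtracting the three failure probabilities from the bound for (d) proves the lemma, and with it Theorem 2. □

### B.4 Remaining Proofs from Subsection 4.2

**Proof of Corollary 1.** The first claim follows from Theorem 2. For the second, note that $P\to\infty$ and apply Theorem 1. If $T\le4$, then $M(P,T)\le(P+1)^4=o(T^P)$.

For $T\ge5$, write $M(P,T)=\sum_d\binom Pd(T)_{P-d}$ and use $(T)_s\le T^se^{-s(s-1)/(2T)}$. Splitting the sum at $d=P/2$ gives
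$$\frac{M(P,T)}{T^P}\le e^{P/T}e^{-P(P-2)/(8T)}+\Big(\frac2{\sqrt T}\Big)^P\longrightarrow0.\qquad\square$$

**Proof of Proposition 1.** Take $P$ ordinary rows, $n=T-1$ columns and no helper, and delete Lines 7–14 of Algorithm 1. The proof of Proposition 3 shows that the path visits every map that satisfies (a) and has no critical $s\ge2$. These maps form a fraction of at least
$$(1-O(P^2/T))\prod_{s=2}^P\Big(1-\frac1s\Big)=\frac{1-O(P^2/T)}{P}.$$

Use the qualities from Lemma 2, but set $\mathcal C\equiv1$ and let $\mathcal D(k)$ be proportional to $k+1$ for $0\le k\le n$. Edges are now ordered first by column. So each insertion takes an author to a topic of larger demand, on which she is the only best author. A displaced author still gains by returning to topic 0. Hence all moves are improvements. □

## C Proofs from Subsection 4.3

### C.1 Proof of Lemma 3

By symmetry, assume $m\le n$. If $n>m^3$ and $n$ exceeds a suitable absolute constant, Lemma 5 gives $\Lambda(m,n)\ge(n+1)^m/5\ge M(m,n)/5$. Finitely many pairs can be absorbed into the constant, since $\Lambda\ge1$. It remains to treat $m\le n\le m^3$ with $m$ sufficiently large.

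**The order** Let $b=\lceil m^{1/3}\rceil$ and $\ell=\lceil\log_2m\rceil$. Number the rows $0,\dots,m-1$. A row is *reserved* if its number is $m-1$ or a multiple of $b$, and *regular* otherwise. For a regular row $i$, let $z(i)=b\lfloor i/b\rfloor$ be the preceding reserved row.

Form $\lfloor n/(b+\ell+2)\rfloor$ disjoint groups of columns. Each group has $b$ *regular* columns, one *spare*, one *link*, and $\ell$ *gates*, one for each binary digit of a row number.

Order the edges group by group. Within a group, the non-link edges come first, row by row in increasing order. The columns in row $i$ appear in this order:

1. the gates whose digit is 1 in $i$;
2. the regular columns;
3. the spare;
4. the gates whose digit is 0 in $i$.

The group ends with $(m-1,\text{link})$ followed by $(0,\text{link})$. Edges not mentioned are never used and can be ranked anywhere.

An edge is *regular* if both of its endpoints are. A *block* consists of the regular edges $(i,k)$ with a given value of $z(i)$ and with $k$ in a given group.

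**Routes** Let $F$ be a matching of regular edges. Its *route* $\rho(F)$ consists of the following edges from every group:

- all edges between unmatched rows and unmatched regular or spare columns;
- for every two consecutive unmatched rows $i<i'$, the edges $(i,g)$ and $(i',g)$, where $g$ is the gate of the most significant digit in which $i$ and $i'$ differ;
- the two link edges.

No edge of $\rho(F)$ meets $F$. We claim that consecutive edges of $\rho(F)$, in increasing order, meet each other.

The digit of $g$ is 0 in $i$ and 1 in $i'$. So within the group, $(i,g)$ is the last route edge of row $i$ and $(i',g)$ is the first route edge of row $i'$. Rows 0 and $m-1$ are unmatched, so the link edges connect each group to the next. This proves the claim. Note also that the successor of a regular edge $(i,k)$ has the form $(i,k')$, where $k'$ is a regular or spare column of the same group.

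**The path** For $e\in\rho(F)$, define $\texttt{Walk}(F,e)$ as follows. Starting from $F$, insert the edges of $\rho(F)$ in increasing order, up to and including $e$. After inserting a regular edge $f=(i,k)\ne e$ with successor $(i,k')$, call $\texttt{Walk}(F\cup\{f\},(z(i),k'))$ before continuing.

By downward induction on $|F|$, all steps are valid and the call ends at $F\cup\{e\}$. Indeed, $(z(i),k')$ belongs to $\rho(F\cup\{f\})$, so the recursive call adds just this edge. The next edge $(i,k')$ meets both $f$ and $(z(i),k')$, and it is heavier than both.

Run $\texttt{Walk}$ from $\emptyset$ to the last edge of $\rho(\emptyset)$. We claim that it visits every matching $f_1\succ\dots\succ f_s$ of regular edges from distinct blocks. The initial call inserts $f_1$. After the insertion of $f_r=(i,k)$, a recursive call starts from $\{f_1,\dots,f_r\}$, with its target in row $z(i)$ and in the group of $k$. The edge $f_{r+1}$ lies on that call's route. It belongs to an earlier block, so it precedes the target and is inserted. The claim follows by induction on $r$.

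**Counting** Put
$$\delta=\frac{\ell+2}b+\frac{b+b^2}m=O(m^{-1/3}\ln m),\qquad s=\lfloor(1-2\delta)m\rfloor.$$
For large $m$ we have $\delta<\frac14$. There are at least $m-m/b-2\ge s$ regular rows. There are at least $n-n(\ell+2)/b-b\ge(1-\delta)n+b^2$ regular columns.

Match the first $s$ regular rows one at a time. After $t$ choices, $t$ columns are occupied, and at most $b^2$ further columns would repeat a block. So at least $(1-\delta)n-t$ choices remain. For $t<s$ we have $\frac{\delta n}{n-t}\le\frac{\delta m}{m-t}\le\frac12$, and therefore
$$(1-\delta)n-t\ge(n-t)\exp\Big(-\frac{2\delta m}{m-t}\Big).$$
Multiply over $t<s$, and use $(n)_s\ge(n)_m\,n^{-(2\delta m+1)}$ and $n\le m^3$. This gives
$$\Lambda(m,n)\ge(n)_s\,e^{-2\delta m(1+\ln m)}\ge(n)_m\,e^{-O(\eta(m))}.$$
Finally, $(n)_{m-d}\le(n)_m/d!$ implies
$$(n)_m\le M(m,n)\le(n)_m\sum_{d\ge0}\frac{m^d}{(d!)^2}\le(n)_m\,e^{2\sqrt m}.\tag{1}$$
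The last two displays prove the lemma. □

### C.2 Proof of Lemma 4

**The game** There are three special topics $\mathsf A,\mathsf B,\mathsf C$, and special authors $x_1,\dots,x_N$ and $y_1,\dots,y_{2N-1}$. The other $P-3N+1$ authors are *market authors*. If $T\ge4$, they and the other $T-3$ topics form a market that attains $\Lambda(P-3N+1,T-3)$. A market edge has quality $6N$ plus its rank. The qualities on the special topics are given below, and all unspecified qualities are 1.

| Author | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ |
|---|---|---|---|
| $x_i$, $i$ odd | $2i$ | $2i+1$ | $1$ |
| $x_i$, $i$ even | $2i+1$ | $2i$ | $1$ |
| $y_i$, $i$ odd | $1$ | $2N+2i+1$ | $2N+2i$ |
| $y_i$, $i$ even | $1$ | $2N+2i$ | $2N+2i+1$ |
| market author | $1$ | $6N$ | $1$ |

In the *rest profile* of a market matching, the matched authors are on their topics and all the $x_i$ are on $\mathsf C$. Everybody else is on $\mathsf A$.

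**A shuffle** Suppose that all the $x_i$ are on $\mathsf C$, that $\mathsf B$ is empty, and that everybody on $\mathsf A$ has quality 1. For $i=1,\dots,N$, let $(U,V)=(\mathsf A,\mathsf B)$ if $i$ is odd and $(U,V)=(\mathsf B,\mathsf A)$ if $i$ is even. Stage $i$ begins with $x_1,\dots,x_{i-1}$ on $U$ and proceeds as follows:

1. Author $x_i$ moves to $U$ by (M2).
2. Authors $x_1,\dots,x_{i-1}$, now beaten by $x_i$, move to $V$ in this order by (M1).
3. Author $x_i$ moves to $V$ by (M2).

The shuffle has $\sum_{i=1}^N(i+1)\ge N^2/2$ steps. Since $N$ is odd, it ends with all the $x_i$ on $\mathsf B$.

**A run** From a rest profile, move $y_1$ to $\mathsf C$ by (M2). For $i=1,3,\dots,2N-1$, with $y_i$ on $\mathsf C$, do the following:

1. Perform a shuffle.
2. Move $y_i$ to $\mathsf B$ by (M2). She beats all of $x_1,\dots,x_N$, who return to $\mathsf C$ by (M1). Stop if $i=2N-1$.
3. Move $y_{i+1}$ to $\mathsf B$ by (M2), and return $y_i$ to $\mathsf A$ by (M1).
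4. Move $y_{i+1}$ and then $y_{i+2}$ to $\mathsf C$ by (M2), and return $y_{i+1}$ to $\mathsf A$ by (M1).

After item 4, the conditions for a shuffle hold again. The run contains $N$ shuffles, so it has at least $N^3/2$ steps. This proves the case $T=3$. At the end of the run, the only difference from the rest profile is that $y_{2N-1}$ is on $\mathsf B$, with quality $6N-1$.

**Simulating the market** We simulate each market step between the corresponding rest profiles. Suppose that the step inserts $(j,k)$.

If $j$ is unmatched, first perform a run. Then move $j$ to $\mathsf B$ by (M2), and return $y_{2N-1}$ to $\mathsf A$ by (M1). Whether or not $j$ was matched, now move $j$ to $k$ by (M2), and return the previous occupant of $k$, if any, to $\mathsf A$ by (M1).

While a row stays matched, its edge only gets heavier. Each such period therefore contains at most $T-3$ insertions in that row, including the one that starts it. The market path starts from the empty matching, so at least a $1/(T-3)$ fraction of its steps insert an edge at an unmatched row. Each of these steps triggers a run. □

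### C.3 Proof of Theorem 3

Let $m=\min\{P,T\}$. Suppose first that $P\le36T^2$, so that $P\le36m^2$. Deleting one column shows that $M(P,T)\le(P+1)M(P,T-1)$. By Lemmas 2 and 3,
$$L(P,T)\ge\frac{M(P,T)}{P+1}\,e^{-O(\eta(m))}\ge M(P,T)\,e^{-O(\eta(m))}.$$

Now suppose that $P>36T^2$. Then $m=T$ and $M(P,T)\le(P+1)^T\le eP^T$. Choose an odd $N$ with $\frac P{24T}\le N\le\frac P{12T}$, which is possible because this interval has length more than 2. For $T=3$, Lemma 4 gives the claim directly.

For $T\ge4$, put $P'=P-3N+1$. Then $P'-T\ge P(1-\frac1{2T})$, and hence
$$M(P',T-3)\ge(P'-T)^{T-3}\ge\tfrac12P^{T-3}.$$
By Lemmas 3 and 4,
$$L(P,T)\ge\frac{P^T}{4T(24T)^3}\,e^{-O(\eta(T))}\ge M(P,T)\,e^{-O(\eta(T))}.\qquad\square$$

The last two rows of the table in Section 1 follow from Theorems 1 and 3. For $P=T=n$ use Equation (1), and for fixed $T$ use $M(P,T)=\Theta(P^T)$.
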